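# Dimension and Entropy of Recursive Self-Organizing Maps Beyond the Contraction Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recursive Self-Organizing Map (RecSOM) with $N$ neurons and context parameter $\beta<e/(2N)$ is contractive, and so forgets its distant past (Tiňo, Farkaš & van Mourik, 2006). We determine what can still be guaranteed for larger $\beta$, for arbitrary weights and input streams. First, the contraction bound begins a sequence of sharp thresholds. If $\beta<ke/(2N)$, the states compatible with one infinite input history form a set of dimension less than $k$. For every larger $\beta$ (strictly above $ke/(2N)$), dimension $k$ occurs whenever $k$ divides $N$. Our main result concerns entropy, for which the known derivative estimates give a bound linear in $\beta N$. We prove that the entropy is $O(\beta N/\log\beta N)$ whenever $\beta N\ge2$. For $\beta\le81$ and large $\beta N$, we construct maps attaining this order under a constant input. Thus, at fixed $\beta$, the dimension can grow in proportion to $N$, but the entropy per neuron must tend to zero. The entropy results concern orders of growth, and the extremal weights are set by hand rather than learnt.

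## 1 Introduction

The Recursive Self-Organizing Map (Voegtlin, 2002) adapts Kohonen's map to sequential data. Each neuron compares the current input with one prototype and the previous activity of the whole map with another. A parameter $\beta$ sets the strength of the second comparison. Related models are surveyed in (Hammer et al., 2004).

Tiňo, Farkaš and van Mourik (2006) proved that all fixed-input maps of a RecSOM with $N$ neurons are contractions when $\beta<e/(2N)$. They also gave a refinement depending on the input weights. In this regime a long suffix of the input nearly determines the state, which explains the Markovian organization of receptive fields. However, the maps in their main experiments operate well above the bound, and one of them has periodic and aperiodic fixed-input dynamics. The contraction theorem says nothing about such maps.

We ask how far a guarantee in terms of $\beta$ and $N$ can be extended. How large can the set of states sharing one input history be? How fast can the number of distinguishable responses to one input stream grow? Can it grow at a rate proportional to the size of the network, as observed in random sigmoidal networks (Engelken, Wolf & Abbott, 2023)?

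The first question has a short answer: each further $e/(2N)$ in $\beta$ allows one more dimension (theorems 3.1 and 4.2, the latter for dimensions dividing $N$). One might expect the entropy to be linear in $\beta N$ as well. It is not. For $\beta\le 81$ and large $\beta N$, its largest possible value has order
$$\frac{\beta N}{\log \beta N}$$
(theorems 3.7 and 4.3). The logarithm cannot be obtained from the slopes of individual neurons. It arises because every neuron responds to a distance in the *whole* activity space.

Section 2 fixes the model and the two measures of complexity. The upper bounds are proved in section 3, and the maps attaining them are built in section 4. Consequences and earlier work are discussed in section 5, and section 6 is a brief summary.

## 2 RecSOM as a system of Gaussian maps

Neuron $i\in\{1,\dots,N\}$ has an input weight $w_i$ and a context weight $c_i\in\mathbb R^N$. Given $\alpha,\beta>0$, an input stream $s(t)$ drives the activity $y(t)\in[0,1]^N$ by $y(t)=\mathbf F_{s(t)}(y(t-1))$, where
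$$\mathbf F_{s,i}(y)=G_\alpha(s,w_i)\,e^{-\beta\|y-c_i\|^2},\qquad G_\alpha(s,w_i)=e^{-\alpha\|s-w_i\|^2}.\tag{1}$$
The weights are fixed. We say that the driven map has *gain at most $b$* if
$$\beta\sum_{i=1}^N G_\alpha(s(t),w_i)^2\le b\quad\text{for all }t.\tag{2}$$
One may always take $b=\beta N$. In this notation, the contraction condition of Tiňo, Farkaš and van Mourik (2006, corollary 3.7) reads $b<e/2$.

Multiplying the states and context weights by $\sqrt\beta$ turns (1) into
$$F_i(x)=A_i\,e^{-\|x-c_i\|^2},\qquad A_i>0,\qquad \sum_i A_i^2\le b.\tag{3}$$
We call (3) a *Gaussian map of gain at most $b$*. Its values have norm at most $\sqrt b$.

We use two measures of departure from Markovian behavior. For an infinite history $\dots,s(-1),s(0)$, the *context set*
$$K=\bigcap_{n\ge0}\mathbf F_{s(0)}\circ\dots\circ\mathbf F_{s(-n)}\big([0,1]^N\big)\tag{4}$$
consists of the states compatible with the entire history.

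For a stream $s(1),s(2),\dots$, let $S(n,\varepsilon)$ be the largest number of trajectories, all driven by this stream, such that any two are more than $\varepsilon$ apart at some time $1\le t\le n$. The *entropy* is
$$h=\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\frac1n\log S(n,\varepsilon).\tag{5}$$
Under a constant input, $K$ is the global attractor and $h$ is the topological entropy of the fixed-input map. If $b<e/2$, then $K$ is a point and $h=0$. Neither $\dim K$ nor $h$ is changed by rescaling, so we work with (3).

## 3 Upper bounds for non-contractive dynamics

The question of this section is how large $K$ and $h$ can be when nothing is known about the weights and inputs except (2).

### 3.1 Dimension of the context set

**Theorem 3.1** *Let $k\ge1$ be an integer. If the gain is at most $b<ke/2$, then the context set has Hausdorff dimension less than $k$.*

*Proof:* We use the covering argument of Douady and Oesterlé (1980). We may assume $k\le N$. The gradient of $F_i$ has norm at most $A_i\sqrt{2/e}$. Hence the singular values $\kappa_1\ge\kappa_2\ge\dots$ of $DF$ satisfy $\sum\kappa_j^2\le B$, where $B=2b/e<k$.

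Choose $d$ with $\max(B,k-1)<d<k$. By the weighted arithmetic-geometric mean inequality,
$$\omega_d(DF):=\kappa_1\cdots\kappa_{k-1}\kappa_k^{\,d-k+1}\le(B/d)^{d/2}<1.$$
The function $\omega_d$ is submultiplicative. Given $\eta\in(0,1)$, there is therefore an $m$ such that every composition $\Phi$ of $m$ of our maps has $\omega_d(D\Phi)\le\eta$. Choose $\tau\in(0,1)$ with $\max(1,B)^{m(k-1)/2}\tau^{d-k+1}\le\eta$.

The second derivatives of these compositions are uniformly bounded. So for all small $r$, the map $\Phi$ sends a ball of radius $r$ to within $\tau r$ of an ellipsoid with semi-axes $\kappa_jr$, where the $\kappa_j$ now belong to $D\Phi$ at the center. Put $\rho=\max(\kappa_k,\tau)$, so that $\rho^d\le\eta$. The image can be covered by
$$C_N\prod_{j<k}\frac{\max(\kappa_j,\rho)}{\rho}$$
balls of radius $\rho r$, where $C_N\geq 1$ depends only on $N$. The $d$-th powers of their radii sum to at most $C_N\eta r^d$.

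Take $\eta=1/(2C_N)$ and iterate, starting from a finite cover of the state space. This gives covers of $K$ for which the sum tends to zero. Hence $\dim K\le d$. *Q.E.D.*

### 3.2 Local coordinates for Gaussian maps

The entropy bound takes four steps. We sort trajectories into few classes. We show that a trajectory of length $n$ in a given class is described by $O(N+nb/\log b)$ well-conditioned coordinates. We use these coordinates to count solutions of boundary value problems. Finally, we convert that count into a bound on $S(n,\varepsilon)$.

Until theorem 3.7, $b$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants, which may change from line to line and **never depend on $N$**. Put
$$R=b^{0.01},\qquad\delta=b^{-0.45}.$$
For complex vectors, $u\cdot v=\sum u_jv_j$ is bilinear and $\|\cdot\|$ is the Hermitian norm. The Frobenius norm is $\|\cdot\|_F$. A Gaussian map extends holomorphically to $\mathbb C^N$ on replacing $\|x-c_i\|^2$ by $(x-c_i)\cdot(x-c_i)$.

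Fix a Gaussian map $F$ of gain at most $b$ and a base point $z\in\mathbb R^N$. Write
$$f_i=F_i(z),\qquad u_i=(2(c_i-z),-1)\in\mathbb R^{N+1},\qquad \hat u_i=u_i/\|u_i\|.$$
The *lift* of $x\in\mathbb C^N$ is $\zeta=(\xi,\xi\cdot\xi)$, where $\xi=x-z$. Expanding the square gives
$$F_i(x)=f_i\,e^{u_i\cdot\zeta}.\tag{6}$$
The set
$$W=\Big\{\zeta\in\mathbb C^{N+1}:\ \sum_iA_i^2\exp\big(|\hat u_i\cdot\zeta|^2/4\big)\le3b\Big\}$$
is closed and convex, is invariant under multiplication by scalars of modulus at most one, and contains the unit ball. It is therefore the unit ball of a seminorm $[\,\cdot\,]$ with $[\zeta]\le\|\zeta\|$.

**Lemma 3.2** *Let $F'$ and $F$ be Gaussian maps of gain at most $b$. The set $F'(\mathbb R^N)$ can be partitioned into at most $\exp(b^{0.99})$ cells with the following property. If $x$ and $z$ lie in one cell, then $\|x-z\|\le4R$, and the lift $\zeta$ of $x$ at $z$ satisfies $[\zeta]\le\delta$ in the seminorm of $(F,z)$.*

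*Proof:* Let $A_i',c_i'$ be the parameters of $F'$. The matrix $\Gamma_{ij}=A'_iA'_je^{-\|c'_i-c'_j\|^2}$ is positive semidefinite and has trace at most $b$. The Cauchy–Schwarz inequality for the Gaussian kernel gives
$$(v\cdot F'(x))^2\le v^T\Gamma v\qquad(v,x\in\mathbb R^N).$$
So $F'(\mathbb R^N)$ lies within distance $R$ of the span of the eigenvectors of $\Gamma$ with eigenvalues above $R^2$. This span has dimension at most $b/R^2$. Covering its ball of radius $\sqrt b$ by unit balls, we cover $F'(\mathbb R^N)$ by at most $(3\sqrt b)^{b/R^2}$ balls of radius $2R$.

Consider one of these balls, and translate coordinates so that its center is $0$. Let $u_i^0$ and $W^0$ belong to $(F,0)$, with $W^0$ restricted to real vectors. On the ball, $\varphi(x)=(x,\|x\|^2)$ has norm at most $5R^2$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{N+1}$. A standard normal variable $g$ has $\mathbb E\,e^{g^2/4}=\sqrt2$, so Markov's inequality gives $\gamma(W^0)\ge1/2$. Since $W^0$ is symmetric,
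$$\gamma(p+W^0)\ge\tfrac12e^{-\|p\|^2/2}\quad\text{for every }p.$$

Put $\eta=\delta/(10R)$. Take a maximal family of points in the ball whose $\varphi$-values have pairwise differences outside $\eta W^0$. The corresponding sets $2\varphi(x)/\eta+W^0$ are disjoint, so the family has at most
$$2\exp(50R^4/\eta^2)=2\exp(5000\,b^{0.96})$$
members. By maximality, the ball splits into that many cells, in each of which $\varphi(x)-\varphi(z)\in2\eta W^0$.

For $x,z$ in one cell,
$$u_i\cdot\zeta=\|z-c_i\|^2-\|x-c_i\|^2=u_i^0\cdot(\varphi(x)-\varphi(z)).$$
Moreover, $\|u_i^0\|\le\|u_i\|+4R\le5R\|u_i\|$. Hence $[\zeta]\le10R\eta=\delta$. For large $b$, the total number of cells is at most $\exp(b^{0.99})$. *Q.E.D.*

We split (6) into linear and higher-order parts:
$$(L\zeta)_i=f_i\,u_i\cdot\zeta,\qquad H(\zeta)_i=f_i\big(e^{u_i\cdot\zeta}-1-u_i\cdot\zeta\big).$$
Both are defined on all of $\mathbb C^{N+1}$. We append a zero last coordinate, so that they also take values in $\mathbb C^{N+1}$.

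Let $V$ be spanned by the last coordinate axis and the eigenvectors of $\sum_iA_i^2\hat u_i\hat u_i^T$ with eigenvalues above $R^2$. Then $\dim V\le1+b/R^2$.

**Lemma 3.3** *The following estimates hold.*

1. *If $[\zeta]\le1/4$, then $\sum_if_i^2\|u_i\|^2e^{2|u_i\cdot\zeta|}\le Cb$. In particular, $\|L\|_F^2\le Cb$.*
2. *If $[\zeta]\le\lambda$ with $0<\lambda\le1/10$, and $v\in\mathbb C^{N+1}$ is orthogonal to $V$ with $\|v\|\le1$, then*
$$\|H(\zeta+v)\|\le C\big(\sqrt b\,\lambda^2+R\|v\|^2\big).$$

*Proof:* Put $d_i=\|z-c_i\|$ and $a_i=|\hat u_i\cdot\zeta|$. We have $f_i=A_ie^{-d_i^2}$ and $\|u_i\|^2=1+4d_i^2$, and so $2|u_i\cdot\zeta|\le d_i^2+\frac14+4a_i^2$. Thus, for every $\zeta$,
$$f_i^2\|u_i\|^4e^{2|u_i\cdot\zeta|}\le CA_i^2e^{4a_i^2}.\tag{7}$$
If $4\zeta\in W$, summing (7) and using $\|u_i\|\ge1$ proves part 1.

Let $\psi(a)=a^4e^{4a^2}$. From (7) and $|e^w-1-w|\le|w|^2e^{|w|}$ we get $|H(\zeta)_i|^2\le CA_i^2\psi(a_i)$ for every $\zeta$. Put $a_i'=|\hat u_i\cdot v|$. As $\psi$ is increasing,
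$$\|H(\zeta+v)\|^2\le C\sum_iA_i^2\big(\psi(2a_i)+\psi(2a'_i)\big).$$
Since $16\lambda^2\le 0.16<1/4$, we have $\psi(2a_i)\le C\lambda^4\exp(a_i^2/(4\lambda^2))$. These terms contribute at most $Cb\lambda^4$.

Since $a_i'\le\|v\|\le1$, we have $\psi(2a_i')\le C\|v\|^2a_i'^2$. Orthogonality to $V$ gives $\sum A_i^2a_i'^2\le R^2\|v\|^2$. These terms contribute at most $CR^2\|v\|^4$. *Q.E.D.*

### 3.3 Two auxiliary lemmas

The first lemma says that a linear system with bounded Frobenius norms can be stabilized by resetting few coordinates. We reset a direction once it has been amplified by a factor $R$. This is the source of the logarithm.

**Lemma 3.4** *Let $L_1,\dots,L_{n-1}$ be real square matrices of order $N+1$ with $\|L_t\|_F^2\le Cb$. Let $V_1,\dots,V_n\subset\mathbb R^{N+1}$ be subspaces of dimension at most $1+b/R^2$. There are real orthogonal projections $\Pi_1=\mathrm{Id},\Pi_2,\dots,\Pi_n$ with these properties:*

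1. *The range of $\Pi_t$ contains $V_t$, and $\sum_t\operatorname{rank}\Pi_t\le N+1+Cnb/\log b$.*
2. *If complex vectors satisfy $v_1=0$ and $v_{t+1}=\Pi_{t+1}^\perp(L_tv_t+p_t)$, where $\Pi^\perp=\mathrm{Id}-\Pi$, then*
$$\|v_{t+1}\|\le2R\max_{\tau\le t}\|p_\tau\|.$$

*Proof:* Set $Q_1=\mathrm{Id}$. Given $Q_t$, let $P_t=\mathrm{Id}+4L_tQ_tL_t^T$, and let $j_t$ be the number of its eigenvalues above $R^2$. Let $\Pi_{t+1}$ project onto the span of the corresponding eigenvectors and $V_{t+1}$. Put
$$Q_{t+1}=\Pi_{t+1}+\Pi_{t+1}^\perp P_t\Pi_{t+1}^\perp.$$
Then $\mathrm{Id}\preceq Q_t\preceq R^2\,\mathrm{Id}$ for all $t$.

The kernel of $\Pi_{t+1}$ lies in the span of the remaining eigenvectors of $P_t$, and all eigenvalues of $P_t$ are at least one. By interlacing,
$$R^{2j_t}\det Q_{t+1}\le\det P_t=\det Q_t\,\det(Q_t^{-1}+4L_t^TL_t)\le e^{4\|L_t\|_F^2}\det Q_t.$$
Multiplying over $t$ and using $\det Q_n\ge1$ gives $\sum j_t\le Cnb/\log R$. This proves part 1.

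For $Q\succeq0$, let $E(Q)$ be the image of the complex unit ball under $Q^{1/2}$. This ellipsoid increases with $Q$, and $TE(Q)=E(TQT^T)$ for real matrices $T$. Suppose $v_t\in2\nu E(Q_t)$ and $\|p_t\|\le\nu$. Both $L_tv_t$ and $p_t$ then lie in $\nu E(P_t)$, so
$$v_{t+1}\in2\nu\,\Pi_{t+1}^\perp E(P_t)\subset2\nu E(Q_{t+1}).$$
Part 2 follows by induction. *Q.E.D.*

**Lemma 3.5** *Let $k\ge1$, $0<\theta\le1/4$ and $M\ge1$. Let $\Omega\subset\mathbb C^k$ be invariant under multiplication by scalars of modulus at most one. Suppose that points $\sigma_1,\dots,\sigma_Z\in\theta\Omega$ and entire functions $\Delta_1,\dots,\Delta_Z$ satisfy*
$$\sup_\Omega|\Delta_p|\le M,\qquad|\Delta_p(\sigma_p)|\ge1,\qquad\Delta_p(\sigma_q)=0\quad(p\ne q).$$
*Then*
$$\log_2Z\le2k+\frac{\log M}{\log(1/(2\theta))}.$$

*Proof:* Let $m=\lfloor\log(2^kM)/\log(1/(2\theta))\rfloor$, and let $T_p$ be the Taylor polynomial of $\Delta_p$ of degree $m$ at the origin. Cauchy's estimate on complex lines through the origin gives
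$$|\Delta_p-T_p|\le2M\theta^{m+1}<2^{-k-m}\quad\text{on }\theta\Omega.$$
Suppose $Z\ge2^{k+m}$, and keep exactly $2^{k+m}$ indices. The matrix $(T_p(\sigma_q))$ differs from the diagonal matrix $(\Delta_p(\sigma_q))$ by less than one in operator norm, so it is invertible.

However, its rank is at most $\binom{k+m}{k}<2^{k+m}$, the dimension of the space of polynomials of degree at most $m$. Hence $Z<2^{k+m}$. Finally, $m\le k+\log M/\log(1/(2\theta))$. *Q.E.D.*

### 3.4 Counting trajectories

Let $F_0,\dots,F_n$ be Gaussian maps of gain at most $b$; the subscript now denotes time. An *orbit* is a vector $x=(x_1,\dots,x_n)\in\mathbb C^{nN}$ with $x_{t+1}=F_t(x_t)$. It is *real* if $x_1\in F_0(\mathbb R^N)$. It is *nearly real* if it lies within Euclidean distance $1/b$ of a real orbit.

An orbit is an entire function of $x_1$. For a set $I$ of $N$ of the $nN$ coordinates, write
$$J_I(x)=\det(\partial x_I/\partial x_1).$$

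**Lemma 3.6** *For each $I$, at most $\exp(Cnb/\log b+CN)$ nearly real orbits have a prescribed value of $x_I$ and satisfy $|J_I(x)|\ge1$.*

*Proof:* Consider any finite nonempty set of such orbits.

*Step 1: localization.* Attach to each orbit a real orbit within distance $1/b$. At each time $t$, record the cell of this real orbit in the partition of lemma 3.2 for $(F_{t-1},F_t)$. At least a fraction $\exp(-nb^{0.99})$ of the orbits share one record. It suffices to bound the size of this subset $X$.

Let $z$ be the real orbit attached to one member of $X$. Define $[\,\cdot\,]_t$, $L_t$, $H_t$ and $V_t$ from $(F_t,z_t)$. Passing from a real orbit to its complex neighbor changes each lift by at most $CR/b\le\delta$. So the lifts $\zeta_t$ of any $x\in X$ satisfy
$$[\zeta_t]_t\le2\delta,\qquad\|\zeta_t\|\le CR^2.\tag{8}$$
By (6), the vectors $\zeta_{t+1}$ and $L_t\zeta_t+H_t(\zeta_t)$ differ only in the last coordinate.

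*Step 2: parametrization.* Take the projections of lemma 3.4. Let $\sigma=(\sigma_1,\dots,\sigma_n)$, with $\sigma_t$ in the complexified range of $\Pi_t$. These vectors form a space $\mathbb C^k$ with
$$k\le N+1+Cnb/\log b.\tag{9}$$
Define entire functions of $\sigma$ by
$$\zeta_1(\sigma)=\sigma_1,\qquad\zeta_{t+1}(\sigma)=\sigma_{t+1}+\Pi^\perp_{t+1}\big(L_t\zeta_t(\sigma)+H_t(\zeta_t(\sigma))\big).\tag{10}$$
Let $\ell_t(\sigma)$ be the linear functions obtained by omitting $H_t$ from (10). The differences $v_t=\zeta_t(\sigma)-\ell_t(\sigma)$ are orthogonal to $V_t$. They obey the recursion of lemma 3.4 with $p_t=H_t(\zeta_t(\sigma))$. Put
$$\Omega=\big\{\sigma:\ [\ell_t(\sigma)]_t\le b^{-0.3}\text{ and }\|\ell_t(\sigma)\|\le b\text{ for all }t\big\}.$$

We claim that $\|v_t\|\le b^{-0.05}$ on $\Omega$. This is true for $t=1$. If it holds up to time $t$, lemma 3.3 gives
$$\|p_\tau\|\le C(b^{-0.1}+b^{-0.09})\qquad(\tau\le t).$$
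Lemma 3.4 then gives $\|v_{t+1}\|\le Cb^{-0.08}\le b^{-0.05}$, proving the claim. Consequently,
$$[\zeta_t(\sigma)]_t\le1/4,\qquad\|\zeta_t(\sigma)\|\le2b\qquad(\sigma\in\Omega).\tag{11}$$

For $x\in X$ with lifts $\zeta_t$, put $\sigma(x)=(\Pi_t\zeta_t)_t$. Since $\Pi^\perp_{t+1}$ annihilates the last coordinate axis, (10) reproduces the lifts: $\zeta_t(\sigma(x))=\zeta_t$. At this point, (8) and lemma 3.3 give $\|p_t\|\le C\sqrt b\,\delta^2=Cb^{-0.4}$, and so $\|v_t\|\le Cb^{-0.39}$. Hence $[\ell_t]_t\le Cb^{-0.39}$ and $\|\ell_t\|\le CR^2$. It follows that
$$\sigma(x)\in\theta\Omega,\qquad\theta=b^{-0.08}.\tag{12}$$

*Step 3: separating functions.* Fix $x'\in X$, with lifts $\zeta'_t$. Let $\xi'_t$ and $\xi_t(\sigma)$ denote the first $N$ coordinates of $\zeta_t'$ and $\zeta_t(\sigma)$. With $f_i,u_i,c_i$ taken at time $t$, put
$$g_{t,i}(\sigma)=f_i\int_0^1\exp\Big(u_i\cdot\big(\tau\zeta_t(\sigma)+(1-\tau)\zeta'_t\big)\Big)\,d\tau.$$
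Let $D_t(\sigma)$ be the $N\times N$ matrix whose $i$-th row is
$$g_{t,i}(\sigma)\,\big(2(c_i-z_t)-\xi_t(\sigma)-\xi'_t\big).$$
By (6), this is a matrix of divided differences. For $x\in X$,
$$x_{t+1}-x'_{t+1}=D_t(\sigma(x))\,(x_t-x'_t),\tag{13}$$
and $D_t(\sigma(x'))$ is the Jacobian of $F_t$ at $x_t'$.

Let $\Delta_{x'}(\sigma)$ be the determinant of the linear map of $\mathbb C^{nN}$ given by
$$q\mapsto\big((q_{t+1}-D_t(\sigma)q_t)_{t<n},\ q_I\big).\tag{14}$$
It is entire in $\sigma$. If $x\in X$ and $x\ne x'$, then at $\sigma(x)$ the map (14) annihilates $x-x'$, by (13) and $x_I=x'_I$. Thus $\Delta_{x'}(\sigma(x))=0$. At $\sigma(x')$, eliminating $q_2,\dots,q_n$ shows that $|\Delta_{x'}|=|J_I(x')|\ge1$.

*Step 4: size of the separating functions.* Apply Fischer's inequality to the Gram matrix of the rows of (14), grouped in blocks of $N$. This gives
$$|\Delta_{x'}(\sigma)|^2\le\prod_{t<n}\det(\mathrm{Id}+D_tD_t^*).$$
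Write $D_t=D_t^0-g_t(\xi_t+\xi_t')^T$, where $D_t^0$ has rows $2g_{t,i}(c_i-z_t)$. On $\Omega$, (11) and the first part of lemma 3.3 yield
$$\|D_t^0\|_F^2+\|g_t\|^2=\sum_i|g_{t,i}|^2\|u_i\|^2\le Cb.$$
Also $D_tD_t^*\preceq2D_t^0D_t^{0*}+32b^2g_tg_t^*$, and the last term has rank at most one. Therefore
$$\det(\mathrm{Id}+D_tD_t^*)\le e^{2\|D_t^0\|_F^2}(1+Cb^3)\le e^{Cb}.$$

Lemma 3.5 now applies with $M=e^{Cnb}$. By (9) and (12), it gives $\log|X|\le Cnb/\log b+CN$. *Q.E.D.*

**Theorem 3.7** *There is an absolute constant $C$ such that every RecSOM, driven by any input stream with gain at most $b$, where $b\ge2$, has entropy*
$$h\le C\,\frac b{\log b}.$$

*Proof:* The hypothesis remains true when $b$ is increased. After adjusting $C$, it is therefore enough to treat large $b$.

We follow Gromov (2003) in using Lelong's inequality (see Chirka, 1989). It states that a closed $N$-dimensional complex submanifold of a complex Euclidean space has $2N$-dimensional volume at least $\pi^Nr^{2N}/N!$ in each ball of radius $r$ centered on it. The orbits form such a submanifold of $\mathbb C^{nN}$, since they are the graph of an entire map. By the Cauchy–Binet formula, its volume element in the coordinate $x_1$ is $\sum_I|J_I|^2$. The sum has $P=\binom{nN}N\le(en)^N$ terms.

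Let $\varepsilon\le1/b$, and take $S=S(n,\varepsilon)$ separated real orbits. The open balls of radius $\varepsilon/2$ around them are disjoint. Let $U$ be the set of orbits in these balls. Every orbit in $U$ is nearly real, and
$$\operatorname{vol}U\ge S\,\pi^N(\varepsilon/2)^{2N}/N!.$$

One of the $J_I$ is identically one, namely the one with $x_I=x_1$. The largest $|J_I|$ is thus at least one, and
$$\sum_I|J_I|^2\le P\sum_I|J_I|^2\,\mathbf 1_{\{|J_I|\ge1\}}.$$
The real Jacobian of $x_1\mapsto x_I$ is $|J_I|^2$. On $U$, this map takes values in a polydisc of radius $\sqrt b+1$. The area formula and lemma 3.6 give
$$\operatorname{vol}U\le P^2\,\pi^N(\sqrt b+1)^{2N}\exp(Cnb/\log b+CN).$$
Comparing the two estimates,
$$\log S(n,\varepsilon)\le C\,\frac{nb}{\log b}+CN\log\frac{nNb}{\varepsilon}.$$
Divide by $n$ and let $n\to\infty$. *Q.E.D.*

## 4 Extremal maps

We now show that theorems 3.1 and 3.7 are sharp. Both examples use a constant input. Their context weights lie in the activity cube $[0,1]^N$, which is preserved by the RecSOM learning rule.

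**Lemma 4.1** *Let $F$ be a Gaussian map on $\mathbb R^M$ with amplitudes at most $A$ and centers in $[0,A]^M$. Suppose $N\ge M\lceil A^2/\beta\rceil$. For any $\alpha>0$ and any input $s$, there are a RecSOM with $N$ neurons and context weights in $[0,1]^N$, and a linear injection $\iota:\mathbb R^M\to\mathbb R^N$, such that $\mathbf F_s\circ\iota=\iota\circ F$.*

*Proof:* Split the neurons into $M$ groups of sizes $n_j\ge A^2/\beta$. Put $(\iota x)_i=x_j/\sqrt{\beta n_j}$ for $i$ in group $j$. Then $\beta\|\iota x-\iota x'\|^2=\|x-x'\|^2$.

Give each neuron of group $j$ the context weight $\iota c_j\in[0,1]^N$. Choose its input weight so that $G_\alpha(s,w_i)=A_j/\sqrt{\beta n_j}$, which is possible because this number lies in $(0,1]$. The identity follows from (1). *Q.E.D.*

### 4.1 Maps with large context sets

**Theorem 4.2** *If $k$ divides $N$ and $\beta>ke/(2N)$, there is a RecSOM with $N$ neurons and context weights in $[0,1]^N$ whose context set under a constant input contains a $k$-dimensional ball.*

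*Proof:* Put $A=\sqrt{\beta N/k}$ and $m=Ae^{-1/2}$, so that $m>1/\sqrt2$. Let $x^*=(m,\dots,m)\in\mathbb R^k$. Take all amplitudes equal to $A$, and obtain $c_i\in[0,A]^k$ from $x^*$ by lowering its $i$-th coordinate by $1/\sqrt2$. Then
$$F(x^*)=x^*,\qquad DF(x^*)=-\sqrt2\,m\,\mathrm{Id}.$$
The local inverse of $F$ is a contraction, so a small ball $U$ around $x^*$ satisfies $U\subset F(U)$. Since $A^2/\beta=N/k$ is an integer, lemma 4.1 applies, and $\iota U\subset K$. *Q.E.D.*

### 4.2 Maps with large entropy

The second example consists of many rings of neurons, each carrying very weak signals. Because the signals are weak, the rings barely disturb one another through the common distance in (3). Each ring approximately squares a signal, which folds its range, and then restores its amplitude along a chain of logarithmic length.

**Theorem 4.3** *There are absolute constants $c,b_0>0$ with the following property. If $0<\beta\le81$ and $\beta N\ge b_0$, then some RecSOM with $N$ neurons and context weights in $[0,1]^N$ has, under a constant input,*
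$$h\ge c\,\frac{\beta N}{\log\beta N}.$$

*Proof:* Put $M=\lfloor N/\lceil81/\beta\rceil\rfloor$, so that $M\ge\beta N/162-1$. Let $a=1/(32M)$, and let $T$ be the least integer with $(3/4)^T\le a/2$. Then $T=O(\log M)$. Put $k=\lfloor(M-1)/(T+2)\rfloor$.

By lemma 4.1, it suffices to build a Gaussian map with at most $M$ units, amplitudes at most $9$, center coordinates in $[0,9]$, and entropy at least $k\log2$.

*The map.* There is a reference unit $0$. For each ring $j=1,\dots,k$ there are units $(j,1),\dots,(j,T)$, $(j,+)$ and $(j,-)$. Write $z_i=x_i-x_0$, and assign to the units the linear forms
$$\lambda_0=0,\qquad\lambda_{j,1}=z_{j,+}+z_{j,-},\qquad\lambda_{j,l+1}=z_{j,l}\quad(1\le l<T),\qquad\lambda_{j,\pm}=\pm z_{j,T}.$$
Let $\eta_i=a^2$ for the units $(j,1)$, and $\eta_i=0$ otherwise.

Each form can be written $\lambda_i(x)=2v_i\cdot x$. The vector $v_i$ is orthogonal to $\mathbf 1=(1,\dots,1)$, has entries in $[-1,\frac12]$, and satisfies $\|v_i\|^2\le3/2$. Set
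$$c_i=2\cdot\mathbf 1+v_i,\qquad A_i=2\exp(\|v_i\|^2-\eta_i)<9.$$
Then $F_i(x)=2\exp(-\|x-2\cdot\mathbf 1\|^2+\lambda_i(x)-\eta_i)$. With $\rho=x_0$, the dynamics becomes
$$\rho(t+1)=2\exp\Big(-\sum_i(\rho(t)-2+z_i(t))^2\Big),\tag{15}$$
$$z_i(t+1)=\rho(t+1)\big(e^{\lambda_i(t)-\eta_i}-1\big).\tag{16}$$

*Periodic orbits.* Fix $n$ and arbitrary signs $\omega_j(t)\in\{-1,1\}$, for $1\le j\le k$ and $t\in\mathbb Z/n\mathbb Z$. Let $\mathcal B$ be the compact convex set of $n$-periodic sequences
$$\rho(t)\in[2-a,2],\qquad p_j(t)\in[-a,a].$$
For a point of $\mathcal B$, define
$$z_{j,T}(t)=p_j(t),\qquad z_{j,\pm}(t)=\rho(t)\big(e^{\pm p_j(t-1)}-1\big),$$
$$z_{j,l}(t)=\log\Big(1+\frac{z_{j,l+1}(t+1)}{\rho(t+1)}\Big),\qquad l=T-1,\dots,0.$$
Here $z_{j,0}$ is an auxiliary quantity and not a unit.

We have $\rho\ge3/2$, and $|\log(1+u)|\le\frac98|u|$ for $|u|\le\frac19$. Hence $|z_{j,l}|\le(3/4)^{T-l}a$, and in particular $|z_{j,0}|\le a^2/2$. Also $|z_{j,\pm}|\le3a$.

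By construction, (16) holds for every unit except possibly the units $(j,1)$. For these it is equivalent to
$$\cosh p_j(t-1)-1=\frac{a^2+z_{j,0}(t)}{2\rho(t)}.\tag{17}$$
The right side lies in $[a^2/8,a^2/2]$. Let $\tilde p_j(t-1)$ be the number of sign $\omega_j(t-1)$ for which $\cosh\tilde p_j(t-1)-1$ equals this right side. Then $a/3\le|\tilde p_j|\le a$.

Let $\tilde\rho(t+1)$ be the right side of (15). Each term of the sum there is at most $16a^2$, so
$$0\le2-\tilde\rho\le32Ma^2=a.$$
Thus $(\rho,p)\mapsto(\tilde\rho,\tilde p)$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point. This is an $n$-periodic orbit of $F$ on which
$$\omega_j(t)\,z_{j,T}(t)\ge a/3\quad\text{for all }j,t.$$

Orbits belonging to different sign patterns are more than $a/3$ apart at some time $1\le t\le n$. Hence $S(n,a/3)\ge2^{kn}$ for every $n$, and $h\ge k\log2$. *Q.E.D.*

## 5 Discussion

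### 5.1 The parameter β and non-Markovian dynamics

For $k=1$, theorem 4.2 shows that $e/(2N)$ cannot be replaced by any larger number. This remains so if contraction is weakened to the requirement that the input history determine the state. Above that bound, theorem 3.1 still limits what the history leaves undetermined.

Consider, for example, the laser map of Tiňo, Farkaš and van Mourik (2006, section 4.3). It has $\beta=0.2$, and its smallest input-dependent contraction bound is $0.0253$. Thus $2b/e=0.2/0.0253<8$. For every history over its alphabet, the context set has dimension below 8, in a state space of dimension 100.

For entropy, theorems 3.7 and 4.3 combine as follows.

**Corollary 5.1** *Let $h_{\max}(\beta,N)$ be the supremum of the entropy over all weights and input streams. There are absolute constants $c,C,b_0>0$ such that, for $0<\beta\le81$ and $\beta N\ge b_0$,*
$$c\,\frac{\beta N}{\log\beta N}\le h_{\max}(\beta,N)\le C\,\frac{\beta N}{\log\beta N}.$$
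*Moreover, $h_{\max}(\beta,N)/N\to0$ as $N\to\infty$ for every fixed $\beta>0$.*

In contrast, take an integer $q>e/(2\beta)$. Theorem 4.2 gives context sets of dimension at least $N/q$ whenever $q$ divides $N$. At fixed $\beta$, dimension can therefore be extensive, while entropy cannot.

### 5.2 Related work

Voegtlin (2002) obtained the value $e/(2N)$ from a local stability analysis, and Tiňo, Farkaš and van Mourik (2006) made it a global contraction bound. Both rest on the maximal slope of the Gaussian. Theorem 3.1 combines that slope with the method of Douady and Oesterlé (1980).

The best earlier entropy bound we know of comes from inserting the same slope into the inequality of Ruelle (1978). For a constant input, it gives
$$h\le\sup_x\sum_j\log^+\kappa_j(x)\le b/e^2,$$
because $\log\kappa\le\kappa^2/(2e)$. Slope information alone cannot improve this order. The map $x\mapsto9e^{-(x-3)^2}$ sends each of $[1,2.5]$ and $[3.5,5]$ over $[1,5]$. So $N$ uncoupled copies of it have entropy at least $N\log2$, although they obey the same gradient bounds as a RecSOM with $\beta=81$. Theorem 3.7 shows that a large RecSOM of comparable gain cannot reproduce this product system.

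Engelken, Wolf and Abbott (2023) found numerically that both dimension and entropy are extensive in random sigmoidal networks. Corollary 5.1 excludes the second property for RecSOM at fixed $\beta$, whatever the weights.

Logarithmic gains are known for the entropy that an analytic map creates at small scales (Yomdin, 1991; Binyamini & Novikov, 2019). Zeros of entire maps with Jacobian bounded below have also been counted (see Buhovsky et al., 2023, section 5). The constants in those results depend on the map or on the dimension. We need a bound on the total entropy that is uniform in $N$.

Several of our tools are borrowed:

- The Gaussian shift in lemma 3.2 is the usual proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (see Ledoux & Talagrand, 1991).
- The recursion in lemma 3.4 is modeled on the covariance update of the Kalman filter.
- Lemma 3.5 combines Taylor approximation, in the spirit of Bombieri and Pila (1989), with the rank bound for nearly diagonal matrices (see Alon, 2009).
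- The determinant of (14) is a multivariate Bezoutian.
- The passage from separated orbits to complex volume is due to Gromov (2003).

### 5.3 Scope of the results

The constant in theorem 3.7 is very large. For maps of a few hundred neurons under constant input, the bound $b/e^2$ is numerically better. We have not determined the leading constant in corollary 5.1, nor the order of $h_{\max}$ when $\beta$ grows with $N$.

The examples show the limits of guarantees that hold for all weights. We do not claim that learning produces them, that they are topographically ordered, or that the chaotic set in theorem 4.3 is attracting. Our measures concern activity profiles rather than the sequence of winning neurons.

## 6 Conclusion

The contraction bound $e/(2N)$ is the first of the thresholds $ke/(2N)$ governing the dimension of RecSOM context sets, and the $k$-th threshold is sharp when $k$ divides $N$. Entropy follows a different law. For $\beta\le81$ and large $\beta N$, its maximum has order $\beta N/\log\beta N$. At any fixed $\beta$, the entropy per neuron vanishes as the map grows, for all weights and input streams.

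## References

Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18, 3–15.

Binyamini, G., & Novikov, D. (2019). Complex cellular structures. *Annals of Mathematics*, 190, 145–248.

Bombieri, E., & Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 59, 337–357.

Buhovsky, L., Polterovich, I., Polterovich, L., Shelukhin, E., & Stojisavljević, V. (2023). Persistent transcendental Bézout theorems. arXiv:2307.02937.

Chirka, E. M. (1989). *Complex analytic sets*. Dordrecht: Kluwer.

Douady, A., & Oesterlé, J. (1980). Dimension de Hausdorff des attracteurs. *Comptes Rendus de l'Académie des Sciences Paris, Série A*, 290, 1135–1138.

Engelken, R., Wolf, F., & Abbott, L. F. (2023). Lyapunov spectra of chaotic recurrent neural networks. *Physical Review Research*, 5, 043044.

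Gromov, M. (2003). On the entropy of holomorphic maps. *L'Enseignement Mathématique*, 49, 217–235.

Hammer, B., Micheli, A., Sperduti, A., & Strickert, M. (2004). Recursive self-organizing network models. *Neural Networks*, 17(8–9), 1061–1085.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Berlin: Springer.

Ruelle, D. (1978). An inequality for the entropy of differentiable maps. *Boletim da Sociedade Brasileira de Matemática*, 9, 83–87.

Tiňo, P., Farkaš, I., & van Mourik, J. (2006). Dynamics and topographic organization of recursive self-organizing maps. *Neural Computation*, 18(10), 2529–2567.

Voegtlin, T. (2002). Recursive self-organizing maps. *Neural Networks*, 15(8–9), 979–992.

Yomdin, Y. (1991). Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy. *Ergodic Theory and Dynamical Systems*, 11, 583–602.
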